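\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
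\newcommand{\zz}{^{\top}}
\newcommand{\ff}{_{\mathrm{F}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dec}{dec}

\begin{document}

\title{The Communication Cost of Decentralized Generalized Orthogonality Constraints under a Public Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication caused by the constraint $\sum_i X\zz M_iX=I_p$, $X\in\bR^{n\times p}$, when all agents know the objective and only the positive semidefinite matrices $M_i$ are private. Suppose that $\norm{\sum_iM_i-I_n}_2\le\delta\le1/2$ and that, near the feasible set, the gradient of the objective is $1$-Lipschitz and has spectral norm at most $1$. Let $K=p\delta^2/\epsilon^2$. For $\epsilon\le c\delta$ and $n\ge CK\log^2K$, where $c$ and $C$ are absolute constants, we construct an objective for which every randomized protocol that finds an $\epsilon$-stationary point on a network of diameter $D$ either takes $\Omega(DK)$ rounds or sends $\Omega(n^2/K^2)$ bits. Local computation is unrestricted, and saddle points and maximizers are accepted as outputs. In the same model, $\cO(DK)$ rounds suffice with messages of $\cO(np)$ bits, up to a logarithmic factor. Hence, as $n$ grows with the other parameters fixed, the round complexity is $\Theta(Dp\delta^2/\epsilon^2)$ for all message sizes from this level up to $o(n^2)$.
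\end{abstract}

\section{Introduction}

In canonical correlation analysis (CCA) and related statistical models, the variable is normalized by a sample covariance matrix. If the samples are spread over a network, no agent knows the feasible set. Wang, Xiao and Liu \cite{WXL} studied this situation and proposed the algorithm CDADT, for which they give a bound of $\cO(\epsilon^{-2})$ communication rounds. It tracks two quantities, the gradient of the objective and the Jacobian of the constraint.

The two tracking tasks look unequal. A private nonconvex objective is already known to force $\Omega(\epsilon^{-2})$ rounds on standard first-order methods. The Jacobian, in contrast, is a fixed linear function of the variable. One might therefore hope for a much faster method once the objective is shared. We show that in general there is none.

To isolate the constraint, we let $d\ge2$ agents solve
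\begin{equation}\label{opt}
\min_{X\in\bR^{n\times p}}\ f(X)\qquad\mathrm{s.\,t.}\quad\sum_{i=1}^dX\zz M_iX=I_p,
\end{equation}
where $f$ is public and $M_i\in\bR^{n\times n}$ is known only to agent $i$. Write $M=\sum_iM_i$ and $\cB=\{X\mid\norm{X}_2\le2\}$. The problem class is described by two assumptions.

\begin{assumption}\label{asp:f}
The function $f$ is continuously differentiable. For $X,Y\in\cB$, it satisfies $\norm{\nabla f(X)}_2\le1$ and $\norm{\nabla f(X)-\nabla f(Y)}\ff\le\norm{X-Y}\ff$.
\end{assumption}

\begin{assumption}\label{asp:M}
Each $M_i$ is symmetric positive semidefinite, and $\norm{M-I_n}_2\le\delta$ for a public number $\delta\in(0,1/2]$.
\end{assumption}

Thus $\delta$ measures how much the agents do not know about the feasible set. If $M=I_n$ were known, they could solve \eqref{opt} without communicating.

\subsection{Related Works}

Carmon et al.\ \cite{CDHS} proved the $\Omega(\epsilon^{-2})$ oracle lower bound for smooth nonconvex functions by means of a chain of coordinates that must be discovered in order. Splitting a chain between distant agents, as in \cite{Scaman}, leads to decentralized lower bounds for span or zero-respecting methods \cite{SunHong,LuDeSa}. There the hidden information lies in the objective, so the instances become trivial for agents who know it and may compute freely. Lower bounds with distributed affine constraints are also available, for convex problems and span methods \cite{Yarmoshik}.

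The closest result with a known objective is due to Hamaguchi, Marumo and Takeda \cite{HMT}. They show that deterministic algorithms need $\Omega(\epsilon^{-2})$ projections onto an unknown convex set, even for a known quadratic objective. Their set is a ball whose boundary is perturbed by the nonquadratic function of \cite{CDHS}. Problem \eqref{opt} does not allow such a perturbation, since all of its private data enter through quadratic forms. Its agents also see their matrices in full, so an oracle argument does not limit what they can send.

For private quadratic data and arbitrary algorithms, Arjevani and Shamir \cite{AS} proved a lower bound of $\Omega(n^2)$ bits for convex problems with a single round. Their minimizer reveals one column of a private matrix, a device that we use repeatedly along a chain. Their bounds for several rounds require a structural assumption on the algorithm.

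Our discrete problem is a variant of pointer chasing \cite{NW} with hidden pointers \cite{ACK}. We obtain its hardness from the lifting theorem of \cite{CFKMP}. Lifting was earlier applied to local search in \cite{BDN}.

\subsection{Contributions}

Let $K=p\delta^2/\epsilon^2$ and let $D$ be the diameter of the network. Our main result, Theorem \ref{thm:lower}, holds for $\epsilon\le c\delta$ and $n\ge CK\log^2K$. It gives one public objective for which every randomized protocol needs $\Omega(DK)$ rounds or $\Omega(n^2/K^2)$ bits, on every connected network. We know of no earlier multi-round lower bound for arbitrary protocols in which only a quadratic constraint is private. Corollary \ref{cor:cdadt} transfers the bound to CDADT in exact arithmetic, in sufficiently large dimension.

Two obstacles have to be overcome. First, the objective must encode a long adaptive computation while containing nothing secret. We let it decode pointers that are stored in the matrices $M_i$. Second, the feasible set is compact, so it carries maximizers and, in general, saddle points. All of them must be hard to find. To gain the factor $p$, the chain has to pass through every column of $X$, although the multiplier matrix may be indefinite with arbitrary eigenvectors. We use two copies of each link, with opposite signs, and prove that at least one copy always works.

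Theorem \ref{thm:upper} shows that the round bound is sharp in $D$, $p$, $\delta$ and $\epsilon$ simultaneously. The matching protocol solves nonconvex subproblems globally, so it is optimal in communication rounds only. The hard objective is not quadratic, and we claim no lower bound for CCA itself.

\subsection{Organization}

Section \ref{sec:pre} fixes the model and collects the tools. Section \ref{sec:inst} builds the hard instance, and Section \ref{sec:lower} proves the lower bound. The upper bounds appear in Section \ref{sec:upper}, and Section \ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

This section specifies the protocols and the stationarity measure, and states the lifting theorem on which we rely.

\subsection{Notations}

We write $\norm{\cdot}_2$, $\norm{\cdot}\ff$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear norms, and $\norm{\cdot}$ for the Euclidean norm. Further, $[k]=\{1,\dots,k\}$, $e_j$ is a coordinate vector, and $\sym(A)=(A+A\zz)/2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. In a vector or matrix identity, $\cO(t)$ is a term of Euclidean or spectral norm at most $Ct$. The index $\sigma$ ranges over $\{+1,-1\}$ and is abbreviated to $\pm$ in superscripts.

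\subsection{Network Setting}

The agents are the vertices of a public connected undirected graph. In each synchronous round, each agent sends a bit string to each neighbor. The string belongs to a prefix-free set prescribed for that link and round, for example all strings of a given length, possibly zero. It may be any function of the sender's matrix, its received messages, and shared randomness. The protocol may depend on $f$ in any way. Rounds and bits are counted in the worst case. A protocol \emph{solves} a family of inputs if, on each of them, a designated agent outputs an $\epsilon$-stationary point with probability at least $2/3$.

\subsection{Stationarity}

Let $\cM=\{N=N\zz\mid\norm{N-I_n}_2\le\delta\}$. For $N\in\cM$, put $\cS_N=\{X\mid X\zz NX=I_p\}$ and $\cP_N(X)=X(X\zz NX)^{-1/2}$. Points of $\cS_N$ have spectral norm at most $\sqrt2$. On $\cS_M$ we use the Riemannian gradient
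\[
\grad f(X)=M^{-1}\nabla f(X)-X\sym(X\zz\nabla f(X)).
\]

\begin{definition}[\cite{WXL}]
A point $X$ is $\epsilon$-stationary if $\norm{X\zz MX-I_p}\ff\le\epsilon$ and $\norm{\grad f(\cP_M(X))}\ff\le\epsilon$.
\end{definition}

We always take $\epsilon\le1/2$, so such a point satisfies $\norm{X}_2\le\sqrt3$. It is convenient to work with the residual
\[
\res_N(X)=\norm{\nabla f(X)-NX\sym(X\zz\nabla f(X))}\ff+\norm{X\zz NX-I_p}\ff.
\]

\begin{lemma}\label{le:res}
Let Assumptions \ref{asp:f} and \ref{asp:M} hold, and let $N,N'\in\cM$ and $X,X'\in\cB$.
\begin{enumerate}
\item[(i)] If $X$ has rank $p$, then $\norm{X-\cP_N(X)}\ff\le\sqrt2\norm{X\zz NX-I_p}\ff$. The same holds in the nuclear norm.
\item[(ii)] $|\res_N(X)-\res_{N'}(X')|\le C(\norm{X-X'}\ff+\norm{(N-N')X}\ff)$.
\item[(iii)] If $\res_M(X)\le c\epsilon$, then $X$ is $\epsilon$-stationary. If $X$ is $\epsilon$-stationary, then $\res_M(X)\le C\epsilon$.
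\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $X-\cP_N(X)=\cP_N(X)((X\zz NX)^{1/2}-I_p)$ and $|\sqrt t-1|\le|t-1|$. The matrices in the residual are formed from products of $X$, $NX$ and $\nabla f(X)$. Each factor has spectral norm at most $3$, and its change in Frobenius norm is bounded by the right-hand side of (ii). This proves (ii). Finally, $\res_M(Y)=\norm{M\grad f(Y)}\ff$ for $Y\in\cS_M$. Taking $Y=\cP_M(X)$ and using (i) and (ii) gives (iii).
\end{proof}

\subsection{Lifting Theorem}

A parallel decision tree of depth $r$ queries its input in $r$ adaptively chosen batches. In a two-party protocol, a round is one message from one party. Let $\mathrm{IP}^L$ map two lists of $L$ words in $\bF_2^b$ to the $L$ inner products of corresponding words. The inner product has discrepancy at most $2^{-b/2}$, so the following is a special case of \cite[Theorem 5.1]{CFKMP}. We have enlarged the constant so that the simulation error is at most $1/10$.

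\begin{theorem}[\cite{CFKMP}]\label{thm:lift}
There is an absolute constant $C_1$ with the following property. Let $L\ge2$ and $b\ge C_1\log_2L$. Consider a public-coin protocol on $(\bF_2^b)^L\times(\bF_2^b)^L$ with $r$ rounds and at most $B\le2bL$ bits. Then some randomized parallel decision tree of depth $r$ makes at most $C_1(B/b+1)$ queries and, on every $\tilde z\in\bF_2^L$, outputs a transcript whose law is within total variation distance $1/10$ of the law of the protocol's transcript on a uniform input from $(\mathrm{IP}^L)^{-1}(\tilde z)$.
\end{theorem}

\section{Instance Development}\label{sec:inst}

We first define a discrete problem that needs many rounds. We then store its input in the constraint matrices and design an objective that reads them.

The construction uses a sufficiently small absolute constant $\gamma\in(0,1)$. Up to the end of Section \ref{sec:struct}, no other constant depends on $\gamma$. Assume that $\epsilon\le\gamma^4\delta/4$ and $n\ge CK\log^2K$, and set
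\[
\kappa=\gamma\delta,\qquad h=\lfloor\gamma^8\delta^2/\epsilon^2\rfloor,\qquad\rho=\gamma/\sqrt h,\qquad k=ph,\qquad m=\lfloor n/(200k)\rfloor.
\]
These choices give
\begin{equation}\label{eq:par}
h\ge16,\qquad\gamma^8K/2\le k\le K,\qquad\epsilon/\rho\le\kappa\gamma^2.
\end{equation}
By taking $C$ large, we can make $m/\log^2k$ exceed any prescribed absolute constant.

\subsection{Hidden Path Problem}

Let $\ell=\lceil\log_2(m^2+1)\rceil$, $b=\lceil C_1\log_2(km^2)\rceil$ and $m_1=\lfloor m/(8\ell b)\rfloor$. The size of $m$ ensures that $m_1\ge1$. The set of \emph{addresses} is $\cI=[m]\times[m_1]$, so that
\begin{equation}\label{eq:I}
|\cI|\ge\max\{m,\ m^2/(16\ell b)\}.
\end{equation}
We identify the addresses with distinct nonzero vectors of $\bF_2^\ell$.

Fix $P\in\bF_2^{\ell\times8\ell}$ such that every nontrivial combination of its rows has more than $\ell$ nonzero entries. It exists because, by Hoeffding's inequality, a random matrix fails with probability at most $2^\ell e^{-9\ell/4}<1$. The rows of $P$ together with any $\ell$ coordinate vectors are linearly independent. Therefore any $\ell$ coordinates of a uniform point in a fiber of $P$ are uniform. This is the coset code of \cite{OW}.

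Split a string in $\{0,1\}^m$ into $m_1$ cells, each made of $8\ell$ words of length $b$, and ignore the leftover bits. For two strings $\xi,\xi'$, take the $8\ell$ inner products of corresponding words in cell $l$ and multiply this vector by $P$. Call the result $\pi_l(\xi,\xi')\in\bF_2^\ell$.

In the \emph{hidden path problem}, Alice holds strings $\xi_{t,i}\in\{0,1\}^m$ and Bob holds strings $\xi'_{t,i}\in\{0,1\}^m$, for $t\in[k]$ and $i\in[m]$. They define the table $z(t,(i,l))=\pi_l(\xi_{t,i},\xi'_{t,i})$. It is promised that there are addresses $\alpha_1=(1,1),\alpha_2,\dots,\alpha_{k+1}$ with
\begin{equation}\label{eq:promise}
z(t,\alpha_t)=\alpha_{t+1},\qquad z(t,\alpha)=0\ \text{ for }\alpha\ne\alpha_t\qquad(t\in[k]).
\end{equation}
The goal is to end the transcript with $\alpha_k$.

\begin{lemma}\label{le:path}
There is an absolute constant $c_1>0$ such that no public-coin protocol with at most $k-2$ rounds and $c_1m^2$ bits solves the hidden path problem with probability at least $2/3$ on every promised input.
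\end{lemma}

\begin{proof}
Suppose that such a protocol exists. Set the leftover bits to zero and apply Theorem \ref{thm:lift} with $L=8\ell k|\cI|$. This is allowed because $L\le km^2$ and $2bL\ge m^2$. We obtain a tree of depth at most $k-2$ whose input is a family of vectors $\tilde z(t,\alpha)\in\bF_2^{8\ell}$. Whenever the table $P\tilde z(t,\alpha)$ satisfies \eqref{eq:promise}, the tree finds $\alpha_k$ with probability greater than $1/2$.

We convert it into a tree that queries entries of $z$. Let the $\tilde z(t,\alpha)$ be independent uniform points in the fibers $P^{-1}(z(t,\alpha))$, and sample their bits only when requested. While at most $\ell$ bits of $\tilde z(t,\alpha)$ have been requested, they are uniform and require no knowledge of $z$. In the first batch that takes this count above $\ell$, query $z(t,\alpha)$, and from then on sample from the conditional law. The depth is unchanged. By \eqref{eq:I}, whatever the answers are, the number of queries is at most
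\[
n_q=C_1(c_1m^2/b+1)/\ell\le16C_1c_1|\cI|+C_1.
\]

Now draw $\alpha_2,\dots,\alpha_{k+1}$ independently and uniformly, and fix the coins of the tree. Consider a modified run in which a query $(t,\alpha)$ in batch $j$ is answered by $0$ if $t>j$, and truthfully otherwise. Its $j$th batch depends only on $\alpha_1,\dots,\alpha_j$. Hence each query with $t>j$ has $\alpha=\alpha_t$ with conditional probability $1/|\cI|$, and the two runs differ with probability at most $n_q/|\cI|$. The output of the modified run is independent of $\alpha_k$. The success probability is therefore at most $(n_q+1)/|\cI|$. This is less than $1/2$ for small $c_1$ and large $m$, a contradiction.
\end{proof}

\subsection{Constraint Matrices}

The next lemma stores $m^2$ bits in a matrix of bounded norm, in such a way that each column can be decoded despite an error of constant size.

\begin{lemma}\label{le:code}
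There are an absolute constant $C_0\ge1$, a finite set $\cW$ of unit vectors in $\bR^{48m}$ with pairwise distances at least $1$, and a map $\dec:\cW\to\{0,1\}^m$ with the following property. For all $\xi_1,\dots,\xi_m\in\{0,1\}^m$, some $A\in\bR^{48m\times m}$ satisfies $\norm{A}_2\le C_0$, $Ae_i\in\cW$ and $\dec(Ae_i)=\xi_i$ for every $i$.
\end{lemma}

\begin{proof}
For $j\in[m^2]$, $i\in[m]$ and $\xi\in\{0,1\}^m$, draw $w(j,i,\xi)$ independently and uniformly from $\{\pm1\}^{48m}/\sqrt{48m}$. There are $m^32^m\le8^m$ vectors. By Hoeffding's inequality, some pair has inner product above $1/2$ with probability at most $64^me^{-6m}<1/4$.

A $48m\times m$ matrix of independent signs has norm at most $C_0\sqrt{48m}$ with probability at least $3/4$, for an absolute $C_0$ \cite[Theorem 4.4.5]{Ver}. For fixed $\xi_1,\dots,\xi_m$, the $m^2$ matrices $[w(j,1,\xi_1),\dots,w(j,m,\xi_m)]$ are independent. All of them have norm above $C_0$ with probability at most $4^{-m^2}$. The union over the $2^{m^2}$ tuples has probability at most $1/2$. Fix an outcome that avoids both bad events, and set $\dec(w(j,i,\xi))=\xi$.
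\end{proof}

For each layer $t\in[k]$, Alice encodes $(\xi_{t,i})_i$ in a matrix $A_t$, and Bob encodes $(\xi'_{t,i})_i$ in a matrix $A'_t$. Let
\[
\cE=\bR\times\bR^{2m}\times\bR^{48m}\times\bR^{48m},
\]
with points $x=(s,u,a,a')$ and first coordinate vector $e_0$. Define positive semidefinite matrices on $\cE$ by
\[
x\zz Q_t^{\tA}x=\norm{a-[A_t\ \,0]u}^2,\qquad x\zz Q_t^{\tB}x=\norm{a'-[A'_t\ \,0]u}^2,\qquad Q_t=Q_t^{\tA}+Q_t^{\tB}.
\]
The first two have norm at most $2C_0^2$, and $Q_te_0=0$.

Partition the rows of $X$ into a top block $S\in\bR^{p\times p}$, blocks $Z_t^\sigma\in\bR^{(98m+1)\times p}$ for $t\in[k]$ and $\sigma=\pm1$, and unused rows. This is possible since $p+2k(98m+1)\le200km\le n$. Let $Q^{\tA}\in\bR^{n\times n}$ be block diagonal, equal to $Q_t^{\tA}$ on the blocks $(t,\pm)$ and zero elsewhere. Define $Q^{\tB}$ likewise. Given disjoint nonempty sets $\tA,\tB$ of agents, put
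\begin{equation}\label{eq:Mi}
M_i=\frac1dI_n+\begin{cases}\kappa Q^{\tA}/|\tA|,&i\in\tA,\\ \kappa Q^{\tB}/|\tB|,&i\in\tB,\\0,&\text{otherwise.}\end{cases}
\end{equation}
If $\gamma\le1/(4C_0^2)$, then $\kappa Q^{\tA}$ and $\kappa Q^{\tB}$ have norm at most $\delta/2$. Assumption \ref{asp:M} then holds for all input strings.

\subsection{Objective Function}

For an address $\alpha=(i,l)$, let $u_\alpha=(e_i,e_l)/10\in\bR^{2m}$. An \emph{anchor} with address $\alpha$ is a unit vector
\[
\omega=(1,\ u_\alpha,\ w/10,\ w'/10)/\sqrt{1.04}\in\cE,\qquad w,w'\in\cW.
\]
Its \emph{label} is $\pi(\omega)=\pi_l(\dec w,\dec w')$. Distinct anchors are at distance at least $1/11$. Let $\cZ$ be the set of anchors whose label is an address. The quadratic form
\[
q_\alpha(x)=\norm{u-su_\alpha}^2
\]
vanishes at the anchors with address $\alpha$ and lies in $[0,2]$ on the unit ball. None of these objects depends on the input.

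Call $\omega$ \emph{valid} in layer $t$ if $w=A_te_i$ and $w'=A'_te_i$. A valid anchor satisfies $Q_t\omega=0$ and has label $z(t,\alpha)$. Under \eqref{eq:promise}, exactly one anchor of $\cZ$ is valid in layer $t$. We denote it by $\omega_t$. It has address $\alpha_t$ and label $\alpha_{t+1}$. An invalid anchor satisfies $\norm{Q_t^{1/2}\omega}\ge1/11$, while $\norm{Q_t^{1/2}}_2\le2C_0$. With $r_0=1/(44C_0)$, it follows that
\begin{equation}\label{eq:invalid}
x\zz Q_tx\ge1/484\quad\text{whenever $x$ is within $r_0$ of an invalid anchor.}
\end{equation}

Fix three $C^2$ piecewise polynomial functions $\bR\to[0,1]$ as follows.
\begin{itemize}
\item $\psi_0$ is nonincreasing, equals $1$ up to $r_0/2$, and vanishes from $r_0$ on. Put $\psi(x)=\psi_0(\norm{x})$.
\item $\chi$ vanishes up to $1/8$ and equals $1$ from $1/4$ on. Put $\nu(y)=\chi(\norm{y})y/\norm{y}$ and $\nu(0)=0$.
\item $\tau$ vanishes up to $-1/4$ and satisfies $\tau(\theta)+\tau(-\theta)=1$.
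\end{itemize}
For $x=(x_t^\sigma)\in\cE^{2k}$ and $\theta\in\bR^k$, define the chain
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(x,\theta)={}&q_{\alpha_1}(x_1^+)-q_{\alpha_1}(x_1^-)\\
&+\sum_{t=1}^{k-1}\sum_\sigma\sum_{\omega\in\cZ}\tau(\sigma\theta_t)\,\psi(x_t^\sigma-\omega)\left(q_{\pi(\omega)}(x_{t+1}^+)-q_{\pi(\omega)}(x_{t+1}^-)-2\sigma\right).
\end{aligned}
\end{equation}
A copy that sits at an anchor directs both copies in the next layer to the address on its label. The weights $\tau$ select the copies to be trusted. The constant $2\sigma$ gives the feedback from the next layer a favorable sign, as in the chain of \cite{CDHS}.

To keep each copy in the cone that contains the anchors, we use
\[
\phi(y)=\max_{g\in\cK}\left\{\ip{g,y}-\norm{g}^2/8\right\},\qquad\cK=\{g\in\cE\mid\norm{g}\le1,\ \ip{g,e_0}\ge1/2\}.
\]
Its gradient $\nabla\phi(y)$ is the projection of $4y$ onto $\cK$. With $\nu$ applied to each block, set
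\[
G(y,\theta)=\sum_{t,\sigma}\sigma\phi(y_t^\sigma)-\kappa\gamma\,\Phi(\nu(y),\theta).
\]
Finally, assign layer $t$ to column $j_t=\lceil t/h\rceil$ and define
\begin{equation}\label{eq:F}
y_t^\sigma(X)=\rho^{-1}Z_t^\sigma(I_p+\sigma S)e_{j_t},\qquad\theta_t(X)=S(j_t,j_t),\qquad F(X)=\tr(S)+\rho^2G(y(X),\theta(X)).
\end{equation}
The function $F$ is semialgebraic and does not depend on the input. Let $J=[I_p\ \,0]\zz\in\bR^{n\times p}$.

\begin{lemma}\label{le:smooth}
On $\cB$, the map $X\mapsto(y,\theta)$ is $(C/\rho)$-Lipschitz, $\nabla F$ is $C$-Lipschitz, and $\norm{\nabla F-J}_2\le C\gamma$. On larger spectral-norm balls, the same holds with constants that depend only on the radius. In particular, $f=F/C_2$ satisfies Assumption \ref{asp:f} for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
The maps $\psi$, $\nu$ and $\tau$ are bounded together with their first two derivatives, in operator norm and independently of the dimension. So is $q_\alpha$ on the unit ball. For fixed $(t,\sigma)$, the terms in the sum over $\omega$ in \eqref{eq:Phi} have disjoint supports. That sum therefore obeys the same kind of bound when all blocks of $x$ lie in the unit ball. It involves four blocks of $(x,\theta)$, and each block occurs in at most three such sums. Moreover, $\nabla\phi$ is $4$-Lipschitz and has norm at most $1$. Consequently $\nabla G$ is $C$-Lipschitz, and every block of $\nabla G$ and of $(\nabla\Phi)(\nu(y),\theta)$ has norm at most $C$.

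Let $Z^\sigma$ stack the blocks $Z_t^\sigma$, and let $\Gamma^\sigma$ stack the blocks $(\nabla_{y_t^\sigma}G)e_{j_t}\zz$. The chain rule gives
\begin{equation}\label{eq:grad}
\nabla_{Z^\sigma}F=\rho\Gamma^\sigma(I_p+\sigma S)\zz,\qquad
\nabla_SF=I_p+\rho\sum_\sigma\sigma(Z^\sigma)\zz\Gamma^\sigma+\rho^2\sum_t(\partial_{\theta_t}G)\,e_{j_t}e_{j_t}\zz.
\end{equation}
The columns of $\Gamma^\sigma$ have disjoint supports, each consisting of $h$ blocks. Thus $\norm{\rho\Gamma^\sigma}_2\le C\rho\sqrt h=C\gamma$. The last term in \eqref{eq:grad} has spectral norm at most $C\rho^2h=C\gamma^2$. This proves the bound on $\nabla F-J$.

The entries of $\rho y$ are distinct entries of the matrices $Z^\sigma(I_p+\sigma S)$, and $X\mapsto\theta$ is $\sqrt h$-Lipschitz with $\sqrt h\le1/\rho$. Hence $X\mapsto(y,\theta)$ is $(C/\rho)$-Lipschitz, and $\rho\Gamma^\sigma$ and $\rho\nabla_\theta G$ are $C$-Lipschitz functions of $X$. Each matrix product in \eqref{eq:grad} has factors that are bounded in spectral norm and $C$-Lipschitz in Frobenius norm. The last term is the image of $\rho\nabla_\theta G$ under a linear map of norm $\rho\sqrt h\le1$. So $\nabla F$ is $C$-Lipschitz.
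\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

We show that every $\epsilon$-stationary point of the instance reveals $\alpha_k$, and then simulate the network by two parties. In the next two subsections, $f=F/C_2$, the matrices are given by \eqref{eq:Mi}, and the promise \eqref{eq:promise} holds.

\subsection{Multiplier Estimate}

Call the copy $(t,\sigma)$ \emph{active} at $X$ if $\sigma\theta_t(X)>-1/4$. Every layer has an active copy, and inactive copies have weight $\tau(\sigma\theta_t)=0$. The following lemma shows that an active copy sees a positive scalar multiplier, whatever the signature of the multiplier matrix is.

\begin{lemma}\label{le:mult}
Let $X\in\cS_M$ satisfy $\norm{\grad f(X)}\ff\le\epsilon$. For each active copy $(t,\sigma)$, there is $\mu\in[1,5]$ such that
\begin{equation}\label{eq:block}
(I+\kappa Q_t)\,y_t^\sigma=\mu\sigma\nabla_{y_t^\sigma}G+\cO(\kappa\gamma^2).
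\end{equation}
\end{lemma}

\begin{proof}
With $\Lambda=\sym(X\zz\nabla F(X))$, we have
\begin{equation}\label{eq:kkt}
MX\Lambda=\nabla F(X)+\cO(\epsilon).
\end{equation}
Since $M=I_n+\cO(\gamma)$ and $\epsilon\le\gamma$, Lemma \ref{le:smooth} gives $X\Lambda=J+\cO(\gamma)$. Therefore
\[
\Lambda^2=(X\Lambda)\zz M(X\Lambda)=I_p+\cO(\gamma),\qquad S\Lambda=I_p+\cO(\gamma).
\]
In particular, $\Lambda$ is invertible. Let $U$ be obtained from $\Lambda$ by replacing each eigenvalue by its sign. Then $U$ is symmetric, $U^2=I_p$, and both $\Lambda^{-1}$ and $S$ equal $U+\cO(\gamma)$.

Put $v=(I_p+\sigma S)e_{j_t}$ and $\mu=\sigma v\zz\Lambda^{-1}v$. The identity $\sigma(I_p+\sigma U)U(I_p+\sigma U)=2I_p+2\sigma U$ yields
\[
\mu=2+2\sigma\theta_t+\cO(\gamma).
\]
As $-1/4<\sigma\theta_t\le1+C\gamma$, we obtain $\mu\in[1,5]$ for small $\gamma$. By \eqref{eq:grad}, the rows $(t,\sigma)$ of \eqref{eq:kkt} read
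\[
(I+\kappa Q_t)Z_t^\sigma\Lambda=\rho(\nabla_{y_t^\sigma}G)\,v\zz+\cO(\epsilon).
\]
Multiplying on the right by $\Lambda^{-1}v/\rho$ and using \eqref{eq:par} proves \eqref{eq:block}.
\end{proof}

\subsection{Structure of Stationary Points}\label{sec:struct}

We can now follow the chain from its first layer to its last.

\begin{proposition}\label{prop:chain}
Let $X\in\cS_M$ satisfy $\norm{\grad f(X)}\ff\le\epsilon$. Then $\norm{\nu(y_t^\sigma)-\omega_t}\le r_0/2$ for every active copy $(t,\sigma)$.
\end{proposition}

\begin{proof}
Fix an active copy. Write $y=y_t^\sigma$ and $x=\nu(y)=(s,u,a,a')$. Let $g=\sigma\nabla_{x_t^\sigma}\Phi$, evaluated at $(\nu(y(X)),\theta(X))$, so that $\norm{g}\le C$. Equation \eqref{eq:block} becomes
\begin{equation}\label{eq:block2}
(I+\kappa Q_t)y=\mu\nabla\phi(y)-\mu\kappa\gamma\,\mathrm{D}\nu(y)\zz g+\cO(\kappa\gamma^2).
\end{equation}

\emph{Step 1: Location of $y$.} For small $\gamma$, the last two terms of \eqref{eq:block2} have total norm at most $0.1$. Since $\nabla\phi(y)\in\cK$, $Q_te_0=0$, $Q_t\succeq0$ and $\mu\ge1$, we get
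\[
\ip{y,e_0}\ge0.4\mu,\qquad\norm{y}\le1.1\mu.
\]
Thus $0.4\le\norm{y}\le5.5$, $x=y/\norm{y}$, $s\ge1/3$, and $\mathrm{D}\nu(y)=(I-xx\zz)/\norm{y}$. The component of $\sqrt{1.04}\,\omega_t$ orthogonal to $e_0$ has norm $0.2$, so
\[
\lambda:=\ip{x,\omega_t}\ge(1/3-0.2)/\sqrt{1.04}\ge1/8.
\]

\emph{Step 2: A test direction.} Let $v=\omega_t-\lambda x$, which is orthogonal to $x$ and has norm at most $1$. We claim that $\ip{\nabla\phi(y),v}\ge0$. If $s\ge1/2$, the projection $x$ of $4y$ onto the unit ball lies in $\cK$, so $\nabla\phi(y)=x$ and the claim holds. If $s<1/2$, then $\ip{e_0,v}=1/\sqrt{1.04}-\lambda s>0$. The optimality conditions of the projection give $\nabla\phi(y)=(4y+\lambda_2e_0)/(1+\lambda_1)$ with $\lambda_1,\lambda_2\ge0$, and the claim follows again. Taking the inner product of \eqref{eq:block2} with $v$, using $Q_t\omega_t=0$, and dividing by $\kappa$, we obtain
\begin{equation}\label{eq:master}
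\lambda\norm{y}\,x\zz Q_tx\le\frac{\mu\gamma}{\norm{y}}\ip{g,v}+C\gamma^2.
\end{equation}

\emph{Step 3: Exclusion of invalid anchors.} Inequality \eqref{eq:master} implies $x\zz Q_tx\le C\gamma<1/484$. By \eqref{eq:invalid}, $x$ is at distance more than $r_0$ from every anchor in $\cZ\setminus\{\omega_t\}$.

\emph{Step 4: Induction on $t$.} Suppose that $t=1$ or that the proposition holds in layer $t-1$. We claim that
\begin{equation}\label{eq:g}
g=\nabla q_{\alpha_t}(x)+\lambda_3(x-\omega_t)\quad\text{for some }\lambda_3\ge0.
\end{equation}
For $t=1$, the first line of \eqref{eq:Phi} contributes $\nabla q_{\alpha_1}(x)$ to $g$. For $t>1$, each active copy in layer $t-1$ has $\psi=1$ for the anchor $\omega_{t-1}$ and $\psi=0$ for all others. The weights of these copies sum to $1$, and $\pi(\omega_{t-1})=\alpha_t$. So the terms with index $t-1$ contribute $\nabla q_{\alpha_t}(x)$. By Step 3, the only other contribution, present when $t<k$, is
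\[
\tau(\sigma\theta_t)\left(\sigma q_{\alpha_{t+1}}(x_{t+1}^+)-\sigma q_{\alpha_{t+1}}(x_{t+1}^-)-2\right)\nabla\psi(x-\omega_t),
\]
where $x_{t+1}^\pm=\nu(y_{t+1}^\pm)$. The bracket is nonpositive, and $\nabla\psi(x-\omega_t)$ is a nonpositive multiple of $x-\omega_t$. This proves \eqref{eq:g}.

The form $q_{\alpha_t}$ is positive semidefinite and vanishes at $\omega_t$, so $\ip{\nabla q_{\alpha_t}(x),v}=-2\lambda q_{\alpha_t}(x)$. Also $\ip{x-\omega_t,v}=\lambda^2-1\le0$. Substituting into \eqref{eq:master} and using Step 1 gives
\[
x\zz Q_tx+\gamma\,q_{\alpha_t}(x)\le C\gamma^2.
\]
Hence the vectors $u-su_{\alpha_t}$, $a-[A_t\ \,0]u$ and $a'-[A'_t\ \,0]u$ have norm at most $C\sqrt\gamma$. Since $\omega_t$ is valid and $\norm{A_t}_2,\norm{A'_t}_2\le C_0$, it follows that $\norm{x-s\sqrt{1.04}\,\omega_t}\le C\sqrt\gamma$. Both $x$ and $\omega_t$ are unit vectors and $s>0$, so $\norm{x-\omega_t}\le2C\sqrt\gamma$. For small $\gamma$, this is at most $r_0/2$.
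\end{proof}

The output of a protocol need not be feasible, and its owner does not know $\cP_M$. The next lemma shows that this causes no difficulty.

\begin{lemma}\label{le:decode}
There is a map, independent of the input, that sends every $\epsilon$-stationary point to $\alpha_k$.
\end{lemma}

\begin{proof}
Given $\hat X$, choose $\sigma$ with $\sigma\theta_k(\hat X)\ge0$ and return the address of the anchor nearest to $\nu(y_k^\sigma(\hat X))$. If $\hat X$ is $\epsilon$-stationary, Proposition \ref{prop:chain} applies to $X=\cP_M(\hat X)$. By Lemmas \ref{le:res}(i) and \ref{le:smooth}, the values of $(y,\theta)$ at $X$ and $\hat X$ differ by at most $C\epsilon/\rho\le C\gamma^3$. For small $\gamma$, the copy $(k,\sigma)$ is therefore active at $X$, and $\nu(y_k^\sigma(\hat X))$ is within $r_0$ of $\omega_k$. The nearest anchor is $\omega_k$.
\end{proof}

\subsection{Communication Complexity}

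We now fix $\gamma$ and absorb it into the absolute constants.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $p\ge1$, $\delta\in(0,1/2]$, $0<\epsilon\le c\delta$, $K=p\delta^2/\epsilon^2$ and $n\ge CK\log^2K$. Then there is a semialgebraic $f$ satisfying Assumption \ref{asp:f} with this property. Take any connected network and any nonempty sets $\tA,\tB$ of agents at distance $D_0\ge1$. Every protocol that solves the inputs \eqref{eq:Mi}, all of which satisfy Assumption \ref{asp:M},
\begin{enumerate}
\item[(i)] uses more than $cD_0K$ rounds, or
\item[(ii)] sends more than $cn^2/K^2$ bits in total from $\tA$ to its complement and from $\tB$ to its complement.
\end{enumerate}
In particular, one may take two single agents at distance $D_0=D$.
\end{theorem}

\begin{proof}
Take $f=F/C_2$. Suppose that a protocol uses $R\le cD_0K$ rounds and violates (ii). By \eqref{eq:par}, $R\le D_0k/4$ if $c$ is small. Given an input of the hidden path problem, Alice forms the matrices \eqref{eq:Mi} for $\tA$, and Bob forms those for $\tB$. All other matrices are known to both.

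Consider an agent at distance $j\ge1$ from $\tB$. By induction on $r$, its state at the start of round $r$ is determined by the randomness, the matrices outside $\tB$, and the messages leaving $\tB$ in rounds up to $r-j$. The same holds with $\tA$ in place of $\tB$. Divide the rounds into phases of length $D_0$. Alice can then compute all messages leaving $\tA$ in one phase from the messages leaving $\tB$ in earlier phases, and symmetrically for Bob. They exchange these messages once per phase.

After the last phase, Alice can simulate every agent outside $\tB$, and Bob every agent outside $\tA$. One of them computes the output, applies Lemma \ref{le:decode}, and announces the address. This solves the hidden path problem with probability at least $2/3$ in
\[
2\lceil R/D_0\rceil+1\le k/2+3\le k-2
\]
rounds. Since $m\ge n/(400K)$, the number of bits is at most $cn^2/K^2+\ell\le c_1m^2$ for small $c$ and large $m$. This contradicts Lemma \ref{le:path}.
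\end{proof}

\begin{remark}
The bound persists when all agents hold similar matrices. On a path with $d$ divisible by $3$, let $\tA$ and $\tB$ be the outer thirds. Then $\norm{dM_i-I_n}_2\le3\delta/2$ for every $i$, and (i) gives $\Omega(dK)$ rounds. The Metropolis matrix of the path has spectral gap $\Theta(d^{-2})$, so the network factor is the inverse square root of the gap.
\end{remark}

Methods that exchange real matrices through locally Lipschitz updates are covered by rounding. We carry this out for CDADT. Each of its iterations exchanges three $n\times p$ matrices per agent. They are polynomials in the local variables, in the products $M_iX_i$, and in the gradients $\nabla f_i(X_i)$, with coefficients determined by $d$, the mixing matrix, the stepsize $\eta$ and the penalty parameter $\beta$ \cite[Section 3.3]{WXL}.

\begin{corollary}\label{cor:cdadt}
Fix the network, the mixing matrix, $\eta$, $\beta$, $p$, $\delta\le1/2$ and $\epsilon\le c\delta$. For all sufficiently large $n$, there is an $f$ satisfying Assumption \ref{asp:f} with the following property. For every initial point in $\cB$, there are matrices satisfying Assumption \ref{asp:M} for which CDADT, run in exact arithmetic with $f_i=f/d$, has no $\epsilon$-stationary average iterate in its first $cDK$ iterations.
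\end{corollary}

\begin{proof}
Take $f$ from Theorem \ref{thm:lower} for the accuracy $C'\epsilon$, where $C'$ is a large absolute constant. Suppose that, from some initial point, every input yields an $\epsilon$-stationary average within $T=\lfloor cDK\rfloor$ iterations. By Lemma \ref{le:smooth}, the updates are bounded and Lipschitz on each Frobenius ball, uniformly in $n$. As $T$ is independent of $n$, the first $T$ iterations stay in a ball whose radius is independent of $n$. They can be reproduced to any fixed accuracy by rounding each message to a net whose mesh is also independent of $n$. A message then has $\cO(n)$ bits, with a constant depending on the fixed parameters.

In $\cO(D)$ further rounds, one agent collects all the averages and their products with $M$, again to any fixed accuracy. Among the averages in $\cB$, it outputs one with the smallest computed residual. By Lemma \ref{le:res}, this point is $C'\epsilon$-stationary. The protocol sends $\cO(n)$ bits in total, so alternative (ii) of Theorem \ref{thm:lower} fails for large $n$. Hence $3T+\cO(D)\ge c'DK$ for an absolute $c'>0$. Since $K\ge c^{-2}$, this is false when $c$ is small enough.
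\end{proof}

\section{Matching Upper Bound}\label{sec:upper}

This section shows that the number of rounds in Theorem \ref{thm:lower} can be attained with short messages.

\subsection{Algorithm Description}

A root agent maintains a model of $M$ that is accurate on the columns of the current iterate. It then takes a proximal step with weight of order $\delta$, in the spirit of methods that exploit similar local objectives \cite{DANE}. Fix a tolerance $\zeta\in(0,1)$, and let $X^{(0)}$ minimize $f$ over $\cS_{I_n}$. For $t=0,\dots,T-1$, the root performs three steps.

\paragraph{Step 1: Measuring the Jacobian.} Obtain from the network a matrix $V$ with $\norm{V-MX^{(t)}}\ff\le\zeta$.

\paragraph{Step 2: Updating the Model.} Choose $N_t\in\cM$ with $\norm{N_tX^{(t)}-V}\ff\le\zeta$, which is possible because $M$ qualifies. Set $Y^{(t)}=\cP_{N_t}(X^{(t)})$.

\paragraph{Step 3: Solving the Local Problem.} Let $X^{(t+1)}$ minimize $f(X)+4\delta\norm{X-Y^{(t)}}\ff^2$ over $\cS_{N_t}$.

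\medskip\noindent
The output is the point $X^{(t+1)}$ for which $H_t=X^{(t+1)}-Y^{(t)}$ has the smallest Frobenius norm.

\subsection{Round Complexity}

We first bound the residual of the output.

\begin{lemma}\label{le:descent}
Under Assumptions \ref{asp:f} and \ref{asp:M}, the output $X$ satisfies $\res_M(X)^2\le C(p\delta^2/T+\sqrt p\,\zeta)$.
\end{lemma}

\begin{proof}
For the analysis, set $N_{-1}=I_n$, $N_T=M$ and $Y^{(T)}=\cP_M(X^{(T)})$. Fix $t<T$, and write $\Delta=M-N_t$, $Y=Y^{(t)}$ and $X^+=X^{(t+1)}$. Then $\norm{\Delta}_2\le2\delta$ and $\norm{\Delta X^{(t)}}\ff\le2\zeta$. Since $N_t\succeq N_{t-1}/3$, we have $(X^{(t)})\zz N_tX^{(t)}\succeq I_p/3$, and hence $\norm{\Delta Y}\ff\le4\zeta$. The matrix
\[
(X^+)\zz N_{t+1}X^+-I_p=H_t\zz\Delta H_t+H_t\zz\Delta Y+Y\zz\Delta X^++(X^+)\zz(N_{t+1}-M)X^+
\]
therefore has nuclear norm at most $2\delta\norm{H_t}\ff^2+C\sqrt p\,\zeta$. By Assumption \ref{asp:f}, $f$ is $1$-Lipschitz on $\cB$ in the nuclear norm. Lemma \ref{le:res}(i) and the minimality of $X^+$ now give
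\[
f(Y^{(t+1)})\le f(X^+)+3\delta\norm{H_t}\ff^2+C\sqrt p\,\zeta\le f(Y^{(t)})-\delta\norm{H_t}\ff^2+C\sqrt p\,\zeta.
\]
The same lemma yields $f(Y^{(0)})\le f(X^{(0)})+2p\delta$ and
\[
f(Y^{(T)})\ge f(\cP_{I_n}(Y^{(T)}))-3p\delta\ge f(X^{(0)})-3p\delta.
\]
Summing over $t$, we obtain $\delta^2\min_t\norm{H_t}\ff^2\le5p\delta^2/T+C\sqrt p\,\zeta$.

The optimality condition of Step 3 is $\nabla f(X^+)+8\delta H_t=N_tX^+\Lambda$ for a symmetric $\Lambda$. The linear map $E\mapsto E-N_tX^+\sym((X^+)\zz E)$ has norm at most $4$ and annihilates the right-hand side. Thus $\res_{N_t}(X^+)\le32\delta\norm{H_t}\ff$. Since $\norm{\Delta X^+}\ff\le2\delta\norm{H_t}\ff+4\zeta$, Lemma \ref{le:res}(ii) gives $\res_M(X^+)\le C(\delta\norm{H_t}\ff+\zeta)$. The assertion follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{asp:f} and \ref{asp:M} hold, and let $0<\epsilon\le\delta$. With unrestricted local computation, the agents can deterministically agree on an $\epsilon$-stationary point
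\begin{enumerate}
\item[(i)] in $\cO(DK)$ rounds with messages of $\cO(np\log(dp/\epsilon))$ bits, and also
\item[(ii)] in $2D$ rounds with messages of $\cO(n^2\log(dp/\epsilon))$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T=\lceil CK\rceil$ and $\zeta=c\epsilon^2/\sqrt p$, and fix a breadth-first spanning tree. We use the fact that a ball of radius $R$ in a normed space of dimension $j$ has an $r$-net with at most $(1+2R/r)^j$ points.

For (i), the root implements Step 1 by broadcasting a rounded iterate. Each agent multiplies it by $M_i$, adds the messages of its children, rounds, and sends the result to its parent. Every partial sum of the $M_i$ lies between $0$ and $M$, so all messages have Frobenius norm at most $C\sqrt p$. A net of mesh $\zeta/(d+2)$ gives total error at most $\zeta$ and the stated message length. Each iteration takes at most $2D$ rounds. At the end, the root broadcasts the rounded output, which is $\epsilon$-stationary by Lemmas \ref{le:descent} and \ref{le:res}.

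For (ii), the agents sum the matrices themselves along the tree, rounding to a $(\zeta/d)$-net in spectral norm. The root chooses $N\in\cM$ within $\zeta$ of the result and minimizes $f$ over $\cS_N$. The minimizer $X$ satisfies $\res_N(X)=0$, so $\res_M(X)\le C\sqrt p\,\zeta$. It is broadcast as in (i).
\end{proof}

Combining the two theorems determines the round complexity over nearly the whole range of message sizes between an iterate and a matrix.

\begin{corollary}
Fix the network, $p$, $\delta\le1/2$ and $\epsilon\le c\delta$. Limit each message to $B(n)$ bits, where $B(n)\ge Cnp\log(dp/\epsilon)$ and $B(n)=o(n^2)$. For all sufficiently large $n$, the optimal worst-case number of rounds for \eqref{opt} under Assumptions \ref{asp:f} and \ref{asp:M} is
\[
\Theta\left(\frac{Dp\delta^2}{\epsilon^2}\right),
\]
with absolute implied constants, for both deterministic and randomized protocols.
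\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}(i). In $cDK$ rounds, two agents send at most $2cdDK\,B(n)=o(n^2)$ bits. For large $n$, a protocol with that many rounds would violate both alternatives of Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:con}

In large dimension and for $\epsilon\le c\delta$, a distributed generalized orthogonality constraint alone costs $\Theta(Dp\delta^2/\epsilon^2)$ rounds in the worst case. The exponent of $\epsilon$ in the bound of \cite{WXL} therefore cannot be improved by sharing the objective, by randomization, by additional local computation, or by messages of $o(n^2)$ bits. Messages of order $n^2\log(dp/\epsilon)$ bits reduce the cost to $2D$ rounds.

Two questions remain. Our objective is a sum over exponentially many anchors, so structured objectives such as that of CCA may admit faster protocols. Also, the number of bits needed to save rounds is determined here only in its dependence on $n$. We do not know whether the factor $K^{-2}$ in Theorem \ref{thm:lower} can be removed.

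\end{document}
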